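# The Convex Geometry of One-versus-All Training: Three Classes Defeat Gradient Flow, Four Classes Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks trained one-versus-all on orthogonal separable data with $K$ classes. For $K=2$, subgradient flow is known to reach the optimum of the convex max-margin program, and the same has been asserted for every $K$. We disprove this for each $K\ge3$ and find the sharp replacement. On every strictly orthogonal separable dataset, the worst limiting margin of a wide network over all class proportions equals the margin of an explicit class-wise network. That network is never optimal when $K\ge4$. It falls short by a factor of at most $K/(1+\sqrt{K-1})$, and this bound is best possible. We also determine the complexity of the convex program itself. With three classes it is solvable in polynomial time through minimum cuts, and with four it is NP-hard to approximate. With one sample per class, its approximation threshold lies between $1.066$ and $1.07$ under the Unique Games Conjecture.

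## 1 Introduction

An over-parameterized neural network can separate its training data in many ways, and the training algorithm decides which one is used. For linear models with logistic loss, gradient descent selects the classifier of maximum margin [2]. For homogeneous networks it selects a KKT point of a non-convex max-margin problem [3], which need not be a global optimum.

A standard setting where global optimality can be proved is that of orthogonal separable data. Here samples of one class have positive inner products, and samples of different classes have non-positive inner products. For two classes, Phuong and Lampert [4] identified the limit of gradient flow. Wang and Pilanci [1] showed that this limit is globally optimal, by verifying the dual constraint of the convex reformulation introduced in [5].

Theorem 2 of [1] asserts the same for $K$ classes, with one network trained for each class against the rest. Its proof applies the binary theorem to each network. However, for $K\ge3$ the "rest" contains several classes, which have non-positive inner products with each other. The binary problems are then not orthogonal separable. This raises a question: *what does it cost, in margin and in computation, that the rest consists of more than one class?*

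In this work we answer both parts. Optimal networks share neurons between classes. If the classes are sufficiently imbalanced, subgradient flow from a small initialization loses every shared neuron and never recovers one. We compute the resulting margin exactly on every strictly orthogonal separable dataset. We also show that deciding how to share neurons is a graph cut problem, which is easy for three classes and hard for four.

### 1.1 Related Work

Min, Mallada and Vidal [6] give quantitative convergence results for binary orthogonal separable data. Min, Zhu and Vidal [7] treat several classes with a shared hidden layer and the cross-entropy loss. Under additional assumptions, they prove that neurons align with the class-wise max-margin directions. Their architecture and loss differ from those of [1], which we use here.

Chizat and Bach [8] prove global margin maximization at infinite width under smoothness and convergence assumptions. Particular datasets with suboptimal limiting margins appear in [9, 10]. The early alignment of small neurons was described in [11], and Boursier and Flammarion [12] show that it can obstruct training at any width. Our negative result uses this mechanism, but it applies to every dataset in a class and has a matching upper bound. That upper bound adapts a logarithmic potential of Telgarsky [13].

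The closest complexity results are in a later paper of Wang and Pilanci [14]. They relate the dual constraint to Max-Cut and prove that the max-margin problem on general data is NP-hard to approximate within $\sqrt{84/83}\approx1.006$. They solve the binary orthogonal separable case exactly. They also give a $\sqrt{\pi/2}$-approximation when oppositely labeled samples have non-positive inner products. We enlarge the exactly solvable class, prove hardness on orthogonal separable data, and raise the hardness constant to $\sqrt{17/16}\approx1.031$.

## 2 Preliminaries

This section fixes the model and states the results.

### 2.1 Problem setting

The samples $x_1,\dots,x_N\in\mathbb R^d$ are divided into nonempty classes $C_1,\dots,C_K\subseteq[N]$, where $K\ge2$. We always assume that they are *orthogonal separable*:
$$x_n^Tx_{n'}>0\ \text{ within a class},\qquad x_n^Tx_{n'}\le0\ \text{ between classes}.$$
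They are *strictly* orthogonal separable if the second inequality is also strict. Put $y_{n,k}=1$ for $n\in C_k$ and $y_{n,k}=-1$ otherwise.

The model $\Theta=(\theta_1,\dots,\theta_K)$ consists of $K$ networks. Network $k$ has parameters $\theta_k=(w_i,a_i)_{i\le m}$, output $f_k(x)=\sum_ia_i(w_i^Tx)_+$, and loss
$$L=\sum_{n}\ell(q_n),\qquad q_n=y_{n,k}f_k(x_n),\qquad \ell(q)=\log(1+e^{-q}).$$
We omit the index $k$ when one network is under discussion. Let $\omega_n=1/(1+e^{q_n})$. A *flow* is a locally absolutely continuous curve on which each network satisfies, for almost every $t\ge0$,
$$\dot w_i=a_i\sum_n\sigma_{i,n}y_{n,k}\omega_nx_n,\qquad \dot a_i=\sum_ny_{n,k}\omega_n(x_n^Tw_i)_+.\tag{1}$$
Here $\sigma_{i,n}\in[0,1]$ is any subgradient of the ReLU at $x_n^Tw_i$. This includes every Clarke subgradient flow. An initialization is *scaled* if $|a_i|=\|w_i\|>0$ for every neuron.

The max-margin problem is
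$$P^*=\min\ \tfrac12\|\Theta\|^2\quad\text{s.t.}\quad y_{n,k}f_k(x_n)\ge1,\quad n\in[N],\ k\in[K],\tag{2}$$
with the minimum taken over all widths. This is the value of the convex program in [1, Proposition 1], and it is attained once $m\ge N+1$. We measure a model by its inverse normalized margin
$$\operatorname{cost}(\Theta)=\frac{\frac12\|\Theta\|^2}{\min_{n,k}y_{n,k}f_k(x_n)},$$
set to $+\infty$ if the denominator is not positive. Thus $\operatorname{cost}(\Theta)\ge P^*$, with equality exactly when a multiple of $\Theta$ solves (2).

### 2.2 Outline of our contributions

For each class define
$$u_j^*=\arg\min\{\|u\|:x_n^Tu\ge1,\ n\in C_j\},\qquad b_j=\|u_j^*\|,\qquad B=\sum_jb_j.$$
The *class-wise model* $f_k(x)=(x^Tu_k^*)_+-\sum_{j\ne k}(x^Tu_j^*)_+$, written with scaled neurons, has cost $KB$.

Call a neuron of network $k$ *pure for class $j$* if $x_n^Tw_i>0$ on $C_j$, $x_n^Tw_i<0$ off $C_j$, and $a_i$ has the sign of the labels $y_{n,k}$ on $C_j$. Our first theorem says that such neurons make the flow at least as good as the class-wise model.

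**Theorem 1.** Consider a scaled initialization of any magnitude in which every network has a pure neuron for every class. Along every flow the loss tends to zero, $\operatorname{cost}(\Theta(t))$ converges, and
$$\lim_{t\to\infty}\operatorname{cost}(\Theta(t))\le KB.$$

On strictly orthogonal separable data, the pure directions for class $j$ form an open cone containing the samples of that class. With independent Gaussian hidden weights and fair output signs, the hypothesis therefore holds with probability at least $1-K^2(1-p)^m$. The constant $p>0$ depends only on the set of distinct samples.

Repeating samples changes neither $P^*$ nor $B$. The next theorem shows that it can always make the bound an equality.

**Theorem 2.** Let $K\ge3$ and let the data be strictly orthogonal separable. Repeat every sample of class $j$ exactly $M^j$ times, where $M$ is a sufficiently large integer depending only on the data. Fix any width and any output signs. For Lebesgue-almost every choice of hidden weights, the corresponding scaled initialization $\bar\Theta$ has the following property. For all sufficiently small $\alpha>0$, every flow started at $\alpha\bar\Theta$ satisfies
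$$\operatorname{cost}(\Theta(t))\ge KB\quad\text{for all large }t.$$

It remains to compare $KB$ with the optimum.

**Theorem 3.** For orthogonal separable data the following hold.

(a) We have $\displaystyle \frac{KB}{P^*}\le\frac{K}{1+\sqrt{K-1}}$. For each $K$, the right side is the supremum of the left over strictly orthogonal separable datasets.

(b) If $K\ge4$, then $KB>P^*$. If $K=3$, the same is true unless $\sum_ju_j^*/b_j=0$.

(c) If $b_1=\dots=b_K$, then $\displaystyle\frac{KB}{P^*}\ge\frac K{1+2\sqrt{K-1}}$.

The factor in (a) is $1$ for $K=2$, in agreement with the binary theorem of [1]. It is about $1.24$ for $K=3$ and equals $2.5$ for $K=10$. By Theorem 2 and part (b), *every* strictly orthogonal separable dataset with at least four classes becomes a counterexample to [1, Theorem 2] after its samples are suitably repeated.

Our last theorem concerns arbitrary algorithms. The data are now rational. To *approximate within $\rho$* means to output a number in $[P^*,\rho P^*]$.

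**Theorem 4.** For orthogonal separable data the following hold.

(a) If $K\le3$, a model of cost at most $(1+\varepsilon)P^*$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.

(b) For each fixed $K\ge4$, it is NP-hard to approximate $P^*$ within $1.0008$, even on strictly orthogonal separable data.

(c) Let $K$ be part of the input, with one sample per class. Approximation within any $\rho<\sqrt{17/16}$ is NP-hard. Under the Unique Games Conjecture, so is approximation within any $\rho<\alpha_{GW}^{-1/2}=1.0668\ldots$, where $\alpha_{GW}=0.8785\ldots$ is the Goemans–Williamson constant. Conversely, a randomized polynomial-time algorithm finds a model of cost at most $1.07P^*$.

A recent preprint [20] announces the optimal Max-Cut hardness without the conjecture. We do not rely on it.

### 2.3 Convex geometry of the rest

For $S\subseteq[N]$, let $X_S$ have rows $x_n^T$, $n\in S$. Let $\mathcal Q_S=\{(X_Su)_+:\|u\|\le1\}$ be the rectified ellipsoid [23]. For $\lambda\ge0$ its support function is
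$$h_S(\lambda)=\max_{\|u\|\le1}\lambda^T(X_Su)_+=\max_{z\in\{0,1\}^S}\|g_\lambda(z)\|,\qquad g_\lambda(z)=\sum_{n\in S}z_n\lambda_nx_n.\tag{3}$$
This identity, also used in [14], follows by writing $(s)_+=\max_{z\in\{0,1\}}zs$ and exchanging the maxima. Finding an extreme point in the direction $\lambda$ thus means maximizing a quadratic form in $z$ with coefficients $\lambda_n\lambda_{n'}x_n^Tx_{n'}$.

For the negative neurons of a network, $S$ is a union of $K-1$ classes. With one class all coefficients are nonnegative, so $z=\mathbf 1$ is optimal. With two classes, complementing the bits of one class makes the quadratic coefficients nonnegative, which gives a minimum cut problem.

With three classes this device is no longer available. The signed incidence vectors of the vertices of a graph have non-positive inner products, and for them $h_S(\mathbf 1)^2$ is the size of a maximum cut. After a small perturbation, the color classes of a three-colorable graph are three orthogonal separable classes.

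## 3 Convex max-margin problem

We first reduce (2) to a problem without labels. A *cover* of $S$ is a finite family of vectors $u_i$ with $\sum_i(x_n^Tu_i)_+\ge1$ for all $n\in S$. Its *weight* is $\sum_i\|u_i\|$. Let $c(S)$ be the least weight of a cover. The function $c$ is monotone and subadditive.

The next two statements are forms of the duality in [1] and the separation by labels in [14]. We include their short proofs.

**Lemma 1.** The least weight is attained with at most $|S|+1$ vectors, and
$$c(S)=\max\{\mathbf 1^T\lambda:\lambda\ge0,\ h_S(\lambda)\le1\}.\tag{4}$$

**Proposition 1.** We have $P^*=\sum_k\big(c(C_k)+c([N]\setminus C_k)\big)$. Any covers of these $2K$ sets give a model whose cost is at most their total weight.

Covering classes separately costs the $\ell_1$ norm of the numbers $b_j$. Sharing neurons reduces this to roughly their $\ell_2$ norm.

**Proposition 2.** Let $S=\bigcup_{j\in J}C_j$ and $b_J=(b_j)_{j\in J}$. Then
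$$\|b_J\|_2\le c(S)\le\min\{\|b_J\|_1,\ 2\|b_J\|_2\}.$$
In particular, $c(C_j)=b_j$.

## 4 Dual feasibility and graph cuts

An algorithm for testing the constraint in (4) yields an algorithm for finding covers. The reduction is the standard one based on the ellipsoid method [16, 17].

**Lemma 2.** Fix $\beta\in(0,1]$. Suppose that for every rational $\lambda\ge0$ one can find in polynomial time a vector $z$ with $\|g_\lambda(z)\|\ge\beta h_S(\lambda)$. Then a cover of weight at most $(1+\varepsilon)c(S)/\beta$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

For two classes the test is exact, and the optimal neurons can be arranged in a chain.

**Proposition 3.** Let $S$ be a union of at most two classes.

(a) A maximizer $z$ in (3) can be found by one minimum cut computation.

(b) Let $\lambda$ solve (4). Some optimal cover consists of positive multiples of $g_\lambda(z^1),\dots,g_\lambda(z^r)$, where $r\le|S|+1$ and the sequence $z^i$ is nondecreasing on the first class and nonincreasing on the second.

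**Proposition 4.** If every class has one sample, the hypothesis of Lemma 2 holds with $\beta^2=0.874$, using a randomized algorithm.

Hardness requires a further idea. A maximum cut gives two neurons whose total output at a vertex is proportional to the fraction of its edges that are cut. This fraction varies between vertices, whereas a cover must serve all vertices equally. We equalize it by passing to a Cartesian power of the graph.

**Proposition 5.** Let $H$ be a loopless multigraph on $V$ without isolated vertices. Let $\mu$ be the largest fraction of its edges in a cut. For each fixed integer $r\ge1$, one can construct in polynomial time an integer $E\ge1$ and nonzero rational vectors $(x_v)_{v\in V^r}$ such that
$$2\sqrt{E/\mu}\le c(V^r)\le(1+r^{-1/2})\,2\sqrt{E/\mu}.$$
For $v\ne v'$ we have $x_v^Tx_{v'}\le0$. Equality holds unless $v,v'$ differ in exactly one coordinate and are adjacent in that coordinate.

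## 5 Subgradient flow dynamics

The KKT conditions alone give no bound like Theorem 1. Take the three one-sample classes $(0,-1)$, $(1,\delta)$ and $(-1,\delta)$, with $0<\delta<1$. The first network has a KKT point with a positive neuron along $(0,-1)$ and a single negative neuron along $(0,1)$. Its objective is $1+1/\delta$, while $P^*\le9$. We therefore follow the trajectory.

Fix one network with a scaled initialization, and write
$$R=\tfrac12\|\theta\|^2,\qquad q=\min_nq_n,\qquad\tau(t)=\int_0^t\sum_n\omega_n,\qquad\Gamma=\sum_n\|x_n\|.$$

**Lemma 3.** For all $t$ we have $|a_i|=\|w_i\|>0$. Almost everywhere,
$$|\dot a_i|\le\Gamma|a_i|,\qquad\dot L=-\|\dot\theta\|^2,\qquad\dot R=2\sum_n\omega_nq_n.$$

The next lemma follows the margin monotonicity argument of Lyu and Li [3].

**Lemma 4.** If $L(t)=O(1/t)$, then there is $\gamma>0$ such that
$$q/\log t\to1,\qquad q/R\to\gamma,\qquad\tau\to\infty,\qquad(\log R)/\tau\to2\gamma.$$

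The limiting margin is thus a growth rate. Pure neurons give a lower bound on this rate, because they cannot outgrow the network that contains them.

**Proposition 6.** If the network initially has a pure neuron for every class, then $L(t)=O(1/t)$ and $\gamma\ge1/B$.

### 5.1 Imbalanced classes

Consider a neuron of network $k$ with $a_i<0$. Call it *settled* if $x_n^Tw_i\le0$ on $C_k$, and $x_n^Tw_i<0$ throughout all but at most one of the other classes.

**Proposition 7.** Under the assumptions of Theorem 2, every negative neuron is settled at all sufficiently large times.

We sketch the proof. While the network is small, a neuron is driven by the heaviest class on which it is active. If that class is not $C_k$, it attracts the neuron and switches off all other classes. If it is $C_k$, it repels the neuron until another class takes over or none is active. Ties at this moment occur only for a null set of initial directions. Once the neuron is settled, orthogonal separability prevents any class from being switched on again.

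## 6 Conclusion

On orthogonal separable data, one-versus-all training has three regimes. With two classes, the flow solves the convex program. With three, the flow can fail although the program is tractable. With four, the program is NP-hard. Given pure neurons at initialization, the worst-case loss of margin is exactly $K/(1+\sqrt{K-1})$.

Theorem 2 fixes the width before taking the initialization scale to zero, and it uses strongly unequal class weights. We do not determine the worst case for equally large classes of unit-norm samples, or the best approximation ratio for fixed $K\ge4$.

## Appendix A. Notions and cited results

We use $n$ for samples, $i$ for neurons, $j,l,h$ for classes and $k$ for networks. We write $x_{\max}=\max_n\|x_n\|$. The following results are used without proof.

**(A1) Minimum cuts** [15]. A function on $\{0,1\}^N$ that is an affine function plus $\sum_{n\ne n'}Q_{nn'}z_nz_{n'}$, with rational coefficients and $Q_{nn'}\ge0$, can be maximized by one minimum cut computation.

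**(A2) Ellipsoid method** [16, Chapter 6]. Suppose a polyhedron is defined by inequalities of polynomial encoding length and is given by a separation oracle. In oracle-polynomial time, the ellipsoid method finds a point in it or reports that it is empty. In the latter case the returned inequalities are themselves infeasible, since the run is also valid for the polyhedron they define.

**(A3) Max-Cut.** It is NP-hard to approximate the size of a maximum cut of a multigraph within any factor below $17/16$ [18]. Under the Unique Games Conjecture, the same holds below $1/\alpha_{GW}$ [19, 24].

**(A4) Directed cuts** [21]. For a digraph with nonnegative weights, a randomized polynomial-time algorithm finds a directed cut of expected weight at least $0.8744$ times the maximum. Repetition gives ratio $0.874$ with exponentially small failure probability.

## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 1

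The vectors $\sum_i(X_Su_i)_+$ with $\sum_i\|u_i\|\le1$ form the compact set $\operatorname{conv}\mathcal Q_S$. It contains a positive vector, since the samples are nonzero. By homogeneity and the minimax theorem,
$$\frac1{c(S)}=\max_{v\in\operatorname{conv}\mathcal Q_S}\min_nv_n=\min_{p\ge0,\ \mathbf 1^Tp=1}h_S(p).$$
This gives (4). Carathéodory's theorem bounds the number of vectors. ∎

### B.2 Proof of Proposition 1

In a feasible network $k$, the vectors $|a_i|w_i$ with $a_i>0$ cover $C_k$, and those with $a_i<0$ cover its complement. Since $\frac12(a_i^2+\|w_i\|^2)\ge|a_i|\|w_i\|$, this gives the lower bound on $P^*$.

Conversely, let $S$ be a union of classes and let $u$ belong to a cover of $S$. Replace $u$ by its projection $u'$ onto the cone generated by $\{x_n:n\in S\}$. Then $\|u'\|\le\|u\|$. Since $u-u'$ lies in the polar cone, $x_n^Tu'\ge x_n^Tu$ on $S$. Orthogonal separability gives $x_n^Tu'\le0$ off $S$.

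Do this for $S=C_k$ and for its complement. Realize each nonzero $u'$ by the neuron $(u'/\sqrt{\|u'\|},\pm\sqrt{\|u'\|})$, with the sign of the labels on $S$. The resulting model is feasible, and its objective is at most the total weight. ∎

### B.3 Proof of Proposition 2

The optimality conditions for $u_j^*$ give $u_j^*=\sum_{n\in C_j}\nu_nx_n$ with $\nu_n\ge0$ and $\sum_{n\in C_j}\nu_n=b_j^2$. For every $z$,
$$\|g_\nu(z)\|^2\le\sum_{j\in J}\Big\|\sum_{n\in C_j}z_n\nu_nx_n\Big\|^2\le\sum_{j\in J}b_j^2.$$
The first inequality uses the signs between classes, and the second uses the signs within classes. Hence $\nu/\|b_J\|_2$ is feasible in (4), which proves the lower bound.

The vectors $u_j^*$ cover $S$, so $c(S)\le\|b_J\|_1$. For the last bound, take $\lambda\ge0$ and put $g_j=\sum_{n\in C_j}\lambda_nx_n$. Then
$$\sum_{n\in C_j}\lambda_n\le g_j^Tu_j^*\le b_j\|g_j\|.\tag{5}$$
With independent fair bits $\zeta_j$,
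$$h_S(\lambda)^2\ge\mathbb E\Big\|\sum_j\zeta_jg_j\Big\|^2\ge\frac14\sum_j\|g_j\|^2.\tag{6}$$
Cauchy–Schwarz now gives $\mathbf 1^T\lambda\le2\|b_J\|_2\,h_S(\lambda)$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 2

Assume $\varepsilon\le1$. Let $U=\{u\in2^{-p}\mathbb Z^d:\|u\|\le1\}$. Given nonzero $\lambda\ge0$, compute $z$ and set $g=g_\lambda(z)$. The unit vector $\hat g=g/\|g\|$ satisfies $\lambda^T(X_S\hat g)_+\ge\|g\|$.

Round its coordinates toward zero to obtain $u\in U$. Since $\lambda_n\|x_n\|\le h_S(\lambda)$ for each $n$, rounding loses at most $2^{-p}\sqrt d\,N h_S(\lambda)$. With $p=O(\log(Nd/\varepsilon))$ we obtain
$$\lambda^T(X_Su)_+\ge\beta'h_S(\lambda),\qquad\beta'=\beta/(1+\varepsilon/3).$$

For a rational $s>0$, apply (A2) to
$$\{\lambda\ge0:\ \mathbf 1^T\lambda\ge s,\ \ \lambda^T(X_Su)_+\le1\text{ for all }u\in U\}.$$
At a query satisfying the first two constraints, test only the vector $u$ just constructed. There are two possible outcomes.

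1. Some query passes the test. We stop. Then $h_S(\lambda)\le1/\beta'$, so $c(S)\ge\beta's$.
2. The method returns an infeasible subsystem indexed by a polynomially large set $U'\subseteq U$. Linear programming duality gives computable weights $t_u\ge0$ with $\sum_{u\in U'}t_u(X_Su)_+\ge\mathbf 1$ and $\sum t_u<s$. This is a cover of weight less than $s$.

Let $x_{\min}=\min_{n\in S}\|x_n\|$, so that $1/x_{\min}\le c(S)\le N/x_{\min}$. The first outcome occurs for $s<1/x_{\min}$, and the second for $s>N/(\beta'x_{\min})$. Bisect, keeping one endpoint of each kind, until their ratio is at most $1+\varepsilon/3$. The cover at the upper endpoint has weight at most $(1+\varepsilon)c(S)/\beta$. ∎

### C.2 Proof of Proposition 3

Put $\tilde z_n=z_n$ on the first class and $\tilde z_n=1-z_n$ on the second. For all $n,n'\in S$,
$$z_nz_{n'}\,x_n^Tx_{n'}=\tilde z_n\tilde z_{n'}\,|x_n^Tx_{n'}|+\text{an affine function of }\tilde z.\tag{7}$$
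Part (a) follows from (A1).

For (b), write an optimal cover as $(t_i\hat u_i)$ with $t_i>0$ and $\|\hat u_i\|=1$. Put $c=c(S)$. Equality holds throughout
$$c=\mathbf 1^T\lambda\le\sum_it_i\lambda^T(X_S\hat u_i)_+\le\sum_it_i=c.$$
If $z$ is the indicator of $X_S\hat u_i>0$, then $\hat u_i^Tg_\lambda(z)=1\ge\|g_\lambda(z)\|$. Hence $\hat u_i=g_\lambda(z)$. Choosing $i$ with probability $t_i/c$ gives a random $z$ such that
$$c\,\mathbb E\big[z_n\,x_n^Tg_\lambda(z)\big]\ge1\quad\text{for all }n\in S.\tag{8}$$

We now use the threshold coupling behind the Lovász extension [22]. Replace $\tilde z_n$ by $\mathbb I(T\le\mathbb E\tilde z_n)$, with one uniform variable $T\in[0,1]$. This preserves the marginals and maximizes every $\mathbb E\tilde z_n\tilde z_{n'}$. By (7), it preserves (8).

The new $z$ takes at most $|S|+1$ values, and they are ordered as claimed. Since $(s)_+\ge z_ns$, the vectors $c\,\mathbb P(z=z^i)\,g_\lambda(z^i)$ cover $S$. Their total weight is at most $c$. ∎

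### C.3 Proof of Proposition 4

The matrix $Q=(\lambda_n\lambda_{n'}x_n^Tx_{n'})$ is positive semidefinite and non-positive off the diagonal. By the Perron–Frobenius theorem, each irreducible block has a positive eigenvector for its least eigenvalue. Hence there is $p>0$ with $Qp\ge0$, and
$$z^TQz=\sum_{n<n'}|Q_{nn'}|p_np_{n'}\Big(\frac{z_n}{p_n}-\frac{z_{n'}}{p_{n'}}\Big)^2+\sum_n\frac{(Qp)_n}{p_n}z_n^2.$$
For bits $z,z'$ and numbers $a\ge b>0$,
$$(az-bz')^2=(2ab-b^2)\,z(1-z')+b^2z'(1-z)+(a-b)^2z.$$
Thus $z^TQz$ is a nonnegative combination of the functions $z_n(1-z_{n'})$ and $z_n$. Rational coefficients for such a combination can be found by linear programming.

Represent $z_n(1-z_{n'})$ by an arc from $n$ to $n'$, and $z_n$ by an arc from $n$ to one new vertex. That vertex has no outgoing arcs, so setting its bit to zero never decreases a directed cut. Now apply (A4). ∎

### C.4 Proof of Proposition 5

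Define a multigraph $H_r$ on $V^r$ as follows. For each coordinate $i$ and each choice of the other coordinates, place $\prod_{i'\ne i}\deg(v_{i'})$ copies of $H$ on the resulting line. The degree of $v$ is
$$D_v=r\prod_i\deg(v_i).$$
Let $E$ be the number of edges. They are partitioned into copies of $H$, so every cut has at most $\mu E$ edges.

Orient the edges arbitrarily. Let $\iota_v\in\{0,\pm1\}^E$ be the signed incidence vector of $v$, and put $x_v=\iota_v/D_v$. The inner products have the stated signs, and $\|x_v\|^2=1/D_v$.

For $T\subseteq V^r$, the squared norm of $\sum_{v\in T}\iota_v$ is the size of the cut defined by $T$. Therefore $\lambda_v=D_v/\sqrt{\mu E}$ is feasible in (4). Its value is $2\sqrt{E/\mu}$, which proves the lower bound.

For the upper bound, fix a maximum cut of $H$. Let $\varphi(v_i)\in[0,1]$ be the fraction of edges at $v_i$ that it cuts. Let $T$ consist of the $v\in V^r$ with an odd number of coordinates on the first side, and set $g=\sum_{v\in T}\iota_v$. An edge of $H_r$ is cut by $T$ exactly when the corresponding edge of $H$ is cut. Hence
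$$\|g\|^2=\mu E,\qquad|x_v^Tg|=\bar\varphi(v):=\frac1r\sum_i\varphi(v_i).$$
Under the distribution $D_v/(2E)$ the coordinates are independent. So $\bar\varphi$ has mean $\mu$ and variance at most $1/(4r)$.

Let $\lambda$ be feasible in (4). Testing the directions $\pm g$ gives $\sum_v\lambda_v\bar\varphi(v)\le2\sqrt{\mu E}$. Inequality (6), with one sample per class, gives $\sum_v\lambda_v^2/D_v\le4$. By Cauchy–Schwarz,
$$\mathbf 1^T\lambda=\sum_v\lambda_v\frac{\bar\varphi(v)}\mu+\sum_v\lambda_v\Big(1-\frac{\bar\varphi(v)}\mu\Big)\le2\sqrt{\frac E\mu}+2\sqrt{\frac{2E}{4r\mu^2}}.$$
Since $\mu\ge1/2$, the upper bound follows. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Lemma 3

Equation (1) gives $a_i\dot a_i=w_i^T\dot w_i$, so $|a_i|=\|w_i\|$ is preserved. It also gives $|\dot a_i|\le\Gamma|a_i|$, so $a_i$ never vanishes.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Therefore $\frac d{dt}(x_n^Tw_i)_+=\sigma_{i,n}x_n^T\dot w_i$ almost everywhere.

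Write (1) as $\dot\theta=\sum_n\omega_n\nabla_n$, where $\nabla_n$ is the gradient of $q_n$ computed with the chosen $\sigma_{i,n}$. Then $\dot q_n=\nabla_n^T\dot\theta$ and $\nabla_n^T\theta=2q_n$. The formulas for $\dot L$ and $\dot R$ follow. ∎

### D.2 Proof of Lemma 4

We have $\omega_n=1-e^{-\ell(q_n)}$, and the function $1-e^{-s}$ is subadditive on $[0,\infty)$. Thus
$$1-e^{-L}\le\sum_n\omega_n\le L.\tag{9}$$
For large $t$, put $\tilde q=\ell^{-1}(L)\in(0,q]$. Both $q$ and $\tilde q$ equal $\log(1/L)+O(1)$. Since $q\le x_{\max}R$, we have $R\to\infty$.

By Lemma 3 and (9), $\dot R\ge2\tilde q(1-e^{-L})$. Cauchy–Schwarz gives $\|\dot\theta\|^2\ge\dot R^2/(2R)$. Hence
$$\frac{d\tilde q}{dt}=\frac{\|\dot\theta\|^2}{1-e^{-L}}\ge\tilde q\,\frac{\dot R}R.$$
So $\tilde q/R$ is nondecreasing and bounded. Its limit $\gamma>0$ is also the limit of $q/R$.

The hypothesis gives $\log(1/L)\ge\log t-O(1)$. In the other direction, $\|\dot\theta\|^2\le2x_{\max}^2RL^2$, so
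$$\frac d{dt}\frac1L=O(R)=O\big(\log(1/L)\big).$$
For every $\eta\in(0,1)$ this implies $(1/L)^{1-\eta}=O(t)$. Thus $q/\log t\to1$.

Finally, let $p_n=\omega_n/\sum_{n'}\omega_{n'}$. Once $q\ge0$ we have $p_n\le2e^{-(q_n-q)}$, so $\sum_np_nq_n=q+O(1)$. Therefore
$$\frac{d\log R}{d\tau}=\frac{2\sum_np_nq_n}R\to2\gamma.$$
Since $\log R\to\infty$, it follows that $\tau\to\infty$ and $(\log R)/\tau\to2\gamma$. ∎

### D.3 Proof of Proposition 6

Let $w_{(j)}$ be the hidden weight of a pure neuron for class $j$. While the neuron is pure,
$$\dot w_{(j)}=\|w_{(j)}\|\sum_{n\in C_j}\omega_nx_n.$$
Its preactivations on $C_j$ increase, and its other preactivations do not increase. It therefore stays pure forever, and its norm is nondecreasing. Moreover,
$$\frac d{dt}\,w_{(j)}^Tu_j^*\ge\|w_{(j)}\|\sum_{n\in C_j}\omega_n.\tag{10}$$

In particular, $\|\dot w_{(j)}\|\ge\|w_{(j)}(0)\|\,b_j^{-1}\sum_{n\in C_j}\omega_n$. Summing the squares and using (9) gives $-\dot L\ge\kappa(1-e^{-L})^2$ for some $\kappa>0$. Hence $L=O(1/t)$.

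The vector $u_j^*$ is a nonnegative combination of the samples in $C_j$, so
$$0<w_{(j)}^Tu_j^*\le b_j\|w_{(j)}\|\le b_j\sqrt R.$$
It follows from (10) that
$$\frac d{dt}\sum_jb_j\log\big(w_{(j)}^Tu_j^*\big)\ge\sum_n\omega_n.$$
Integration gives $\frac B2\log R\ge\tau-O(1)$. By Lemma 4, $B\gamma\ge1$. ∎

### D.4 Proof of Proposition 7

In this proof $n\in[N]$ ranges over the samples before repetition, and $j(n)$ is the class of $n$. The constant $\Gamma$ refers to the repeated dataset. Let $\kappa=\min_{n,n'}|x_n^Tx_{n'}|>0$, and assume
$$M\ge8Nx_{\max}^2/\kappa.$$

Fix a negative neuron $w$ of network $k$, and put $v=w/\alpha$. Its initial value $\bar w$ does not depend on $\alpha$. Averaging the subgradients over the copies of each sample, we have
$$\dot v=\|v\|\,\xi,\qquad\xi=-\sum_n\sigma_ny_{n,k}M^{j(n)}\omega_nx_n.$$
Write $V_j=\max_{n\in C_j}x_n^Tv$.

**Step 1: a settled neuron stays settled.** For $n\in C_k$, every term of $x_n^T\xi$ is non-positive. So $V_k$ is nonincreasing.

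Suppose $V_k\le0$. Then $\sigma_n=0$ almost everywhere for $n\in C_k$. Indeed, at almost every time when $x_n^Tv=0$ we have $x_n^T\xi=0$, which forces each of its terms to vanish.

From then on, if $V_j<0$ for some $j\ne k$, every term of $x_n^T\xi$ is non-positive for $n\in C_j$. Thus $V_j$ stays negative. This step holds at all times, whatever the values of $\omega_n$.

**Step 2: the heaviest active class determines the motion.** Let $T_\alpha=\log(1/\alpha)/(2\Gamma)$. By Lemma 3, $\|\theta(t)\|=O(\sqrt\alpha)$ on $[0,T_\alpha]$. Hence $\omega_n\to1/2$ as $\alpha\to0$, uniformly on this interval and over all flows. We may assume $\omega_n\ge1/4$ there.

Say that class $h$ *leads* if $V_h>0$ and no class $l>h$ contributes to $\xi$. For any $n$, the terms of $x_n^T\xi$ coming from $C_h$ then have a common sign, and their sum has size at least $\kappa M^h/4$. The lighter classes contribute at most
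$$Nx_{\max}^2M^{h-1}\le\kappa M^h/8$$
in absolute value. Since $M\ge8$, we get $|x_n^T\xi|\ge\kappa$ for every $n$. The signs are as follows.

- If $h\ne k$, then $x_n^T\xi$ is positive on $C_h$ and negative elsewhere.
- If $h=k$, then $x_n^T\xi$ is negative on $C_k$ and positive elsewhere.

**Step 3: a captured neuron settles.** Call the neuron *captured* by $h\ne k$ if $V_h>0$ and $V_l<0$ for all $l>h$, where $V_k=0$ is also allowed. By Steps 1 and 2, class $h$ then leads and the neuron remains captured up to time $T_\alpha$.

Suppose capture holds at time $t_0$, and put $\rho=\|v(t_0)\|$. By Lemma 3, $\|v\|\ge\rho e^{-\Gamma}$ on $[t_0,t_0+1]$, so $V_h(t_0+1)\ge\kappa\rho e^{-\Gamma}$. Since $V_h$ increases, $\|v\|\ge\kappa\rho e^{-\Gamma}/x_{\max}$ afterwards.

The preactivations off $C_h$ start at no more than $x_{\max}\rho$ and decrease at rate at least $\kappa\|v\|$. They are therefore all negative at time $t_0+T_1$, where $T_1$ depends only on the repeated dataset. This conclusion requires only that $t_0+T_1\le T_\alpha$.

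**Step 4: almost every neuron is settled or captured in bounded time.** Assume that $\bar w$ lies on none of the hyperplanes $x_n^\perp$. If no $V_j$ is positive initially, the neuron is settled. If the largest $j$ with $V_j>0$ differs from $k$, it is captured.

In the remaining case, class $k$ leads until the first time $t_1$ at which $V_k$ or some $V_l$ with $l>k$ vanishes. Let $I_\alpha=[0,\min(t_1,T_\alpha)]$, and use the clock $s=\int\|v\|\,dt$, so that $dv/ds=\xi$. By Step 2, every $x_n^Tv$ is strictly monotone on $I_\alpha$, and $s\le V_k(0)/\kappa$ there.

Let $Z$ be the set of vectors orthogonal to two samples from different classes. Two such samples are linearly independent. They are not positively parallel, and they are not antiparallel because a sample from a third class has negative inner product with both. Thus $Z$ is a finite union of subspaces of codimension two.

*Claim.* For $\bar w$ outside a finite union of proper subspaces, there is $\delta>0$ such that $\operatorname{dist}(v,Z)\ge\delta$ on $I_\alpha$ for all small $\alpha$ and all flows.

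Suppose the conclusion fails for $\bar w$. Take a sequence $\alpha\to0$, with flows and times in $I_\alpha$ at which the distance tends to zero. Up to that time each hyperplane is crossed at most once. The path therefore consists of at most $N+1$ arcs with constant activation pattern.

Pass to a subsequence on which the patterns of the arcs $0,\dots,r$ are fixed, and on which the $i$-th break point lies on a fixed hyperplane $H_i$ among the $x_n^\perp$. The paths and their durations in $s$ are bounded. We may thus assume that the durations converge and that the endpoints of the arcs converge to
$$p_0=\bar w,\quad p_1\in H_1,\quad\dots,\quad p_r\in H_r,\quad p_{r+1}\in Z.$$

On arc $i$, the velocity $\xi$ converges uniformly to the vector $\xi_i$ obtained by setting all $\omega_n=1/2$. Hence $p_{i+1}-p_i\in\mathbb R\xi_i$. By Step 2, $\xi_i$ lies on none of the hyperplanes. For $i\ge1$ it follows that $p_i=\Pi_ip_{i+1}$, where $\Pi_i$ is the linear projection onto $H_i$ along $\xi_i$. Therefore
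$$\bar w\in\Pi_1\cdots\Pi_rZ+\mathbb R\xi_0.$$
This set is a finite union of subspaces of dimension at most $d-1$. There are finitely many choices of patterns and hyperplanes, so the claim follows.

Since $0\in Z$, the claim gives $ds/dt\ge\delta$ on $I_\alpha$. As $T_\alpha\to\infty$, we get $t_1\le V_k(0)/(\kappa\delta)$ for small $\alpha$. Since $v(t_1)\notin Z$, exactly one of the numbers $V_j(t_1)$ is zero.

If it is $V_k$, the neuron is settled or captured at $t_1$. Otherwise it is $V_h$ for some $h>k$. For a short time after $t_1$, we still have $V_k>0$, and $V_l<0$ for the other $l>k$. For $n\in C_h$, class $h$ contributes nonnegatively to $x_n^T\xi$, and the positive contribution of class $k$ dominates the lighter classes. Hence $V_h$ becomes positive immediately, and the neuron is captured by $h$.

In every case the neuron settles by a time bounded independently of $\alpha$, which is less than $T_\alpha$ for small $\alpha$. There are finitely many neurons, so Step 1 completes the proof. ∎

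## Appendix E. Proofs of the main results

### E.1 Proof of Theorem 1

Apply Proposition 6 and Lemma 4 to each network. Every network has minimum margin $(1+o(1))\log t$, and
$$\tfrac12\|\theta_k\|^2=(1/\gamma_k+o(1))\log t,\qquad1/\gamma_k\le B.$$
Hence $\operatorname{cost}(\Theta(t))\to\sum_k1/\gamma_k\le KB$. ∎

### E.2 Proof of Theorem 2

By Proposition 7, all negative neurons are settled at large times. Fix such a time, and let $q_*=\min_{n,k}y_{n,k}f_k(x_n)$. If $q_*\le0$, the cost is infinite.

Otherwise, consider the vectors $|a_i|w_i/q_*$ of network $k$. Those from positive neurons cover $C_k$. For each $j\ne k$, those from negative neurons active on $C_j$ cover $C_j$. These $K$ families of neurons are disjoint. By Proposition 2, $\frac12\|\theta_k\|^2\ge q_*B$. Summing over $k$ proves the theorem. ∎

### E.3 Proof of Theorem 3

(a) Propositions 1 and 2, together with Cauchy–Schwarz, give
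$$P^*\ge\sum_k\Big(b_k+\frac{B-b_k}{\sqrt{K-1}}\Big)=B\big(1+\sqrt{K-1}\big).$$
For sharpness, take $K$ unit vectors with pairwise inner products $-\varepsilon$, one per class, where $0<\varepsilon<1/(K-1)$. Then $B=K$. The single vector $\sum_{j\ne k}x_j/(1-(K-2)\varepsilon)$ covers all classes except $k$. Hence
$$P^*\le K\left(1+\sqrt{\frac{K-1}{1-(K-2)\varepsilon}}\right).$$
Now let $\varepsilon\to0$.

(b) Suppose $K\ge3$ and $P^*=KB$. Then $c([N]\setminus C_k)=B-b_k$ for every $k$. Subadditivity forces $c(C_j\cup C_l)=b_j+b_l$ for all $j\ne l$.

Take an optimal $\lambda$ in (4) for $C_j\cup C_l$. Its class sums satisfy $\|g_j\|,\|g_l\|\le1$. Equality must therefore hold in (5), with $g_j=u_j^*/b_j$ and $g_l=u_l^*/b_l$. Dual feasibility also gives $\|g_j+g_l\|\le1$, so these unit vectors have inner product at most $-1/2$. Thus
$$0\le\Big\|\sum_ju_j^*/b_j\Big\|^2\le K-\frac{K(K-1)}2.$$
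This is possible only if $K=3$ and the sum vanishes.

(c) Propositions 1 and 2 give $P^*\le B(1+2\sqrt{K-1})$. ∎

### E.4 Proof of Theorem 4

*Algorithms.* For $K\le3$, each set in Proposition 1 is a union of at most two classes. Proposition 3 and Lemma 2 give covers within a factor $1+\varepsilon$ of optimal. With one sample per class, Proposition 4 gives the factor $(1+\varepsilon)/\sqrt{0.874}$, which is below $1.07$ for small $\varepsilon$.

The conversion of covers into a model in Appendix B.2 takes polynomial time. The projections are rational convex quadratic programs. A vector $u'$ can be realized by $(u'/\varrho,\pm\varrho)$ for a rational approximation $\varrho$ of $\sqrt{\|u'\|}$. This preserves the outputs and changes the objective by an arbitrarily small factor. Part (a) and the algorithmic claim in (c) follow.

*Hardness in (c).* Use the vectors of Proposition 5, each as its own class, so that $K\ge2^r$. Put $c=c(V^r)$. Subadditivity, monotonicity and Propositions 1 and 2 give
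$$Kc\le P^*\le Kc+B\le(K+\sqrt K)\,c.$$
Thus $P^*/(2K\sqrt E)$ equals $\mu^{-1/2}$ up to a factor $1+O(r^{-1/2})$. Approximating $P^*$ within $\rho$ therefore approximates $\mu$ within $\rho^2(1+O(r^{-1/2}))$. Take $r$ to be a large constant and apply (A3).

*Hardness in (b).* Start from a multigraph with maximum cut fraction $\mu$. Replace every edge by a path of three edges. The new graph has maximum cut fraction $\mu'=(2+\mu)/3$. It has an explicit proper coloring $\chi$ by $\mathbb Z_3$: the old vertices get one color, and the two new vertices of each path get the other two.

Apply Proposition 5 to this graph, and let $c_0=c(V^r)\in[2\sqrt E,6\sqrt E]$. Assign $v$ to class $j(v)\in\{1,2,3\}$ according to $\sum_i\chi(v_i)$ modulo $3$. Distinct vectors of the same class are orthogonal.

Let $s_j=Ke_j-\mathbf 1\in\mathbb R^K$, where $e_j$ is the $j$-th basis vector. Then $1\le\|s_j\|\le K$, and $s_j^Ts_l=-K$ for $j\ne l$. Put $\eta=1/(rK^2E)$. Replace $x_v$ by $(x_v,\eta s_{j(v)})$, and add the one-sample classes $(0,s_j/\eta)$ for $4\le j\le K$. This dataset is strictly orthogonal separable, and $b_j\le\eta$ for $j\ge4$.

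Let $c_1=c(C_1\cup C_2\cup C_3)$ in the new dataset. Padding a cover with zeros shows that $c_1\le c_0$. Deleting the new coordinates from an optimal cover changes each output by at most $\eta Kc_1$. Hence
$$(1-\eta Kc_0)\,c_0\le c_1\le c_0,$$
so $c_1=(1+O(1/r))\,c_0$.

Let $P_3^*$ be the value of (2) for the first three classes alone. By part (a), it can be computed to any required accuracy. By Proposition 1 and monotonicity, $P_3^*\le6c_1$. Adding a class $j\ge4$ to a set raises $c$ by at most $\eta$. Proposition 1 therefore gives
$$0\le P^*-P_3^*-(K-3)c_1\le K^2\eta\le1/r.$$

Suppose $\hat P$ approximates $P^*$ within $1.0008$. Then $(\hat P-P_3^*)/(K-3)$ approximates $c_1$ within $1+7\cdot0.0008+O(1/r)$. Since $1.0056^2<1.012$, a large constant $r$ yields a number $\hat\mu'\in[\mu',1.012\mu']$. Using $\mu\ge1/2$,
$$\mu\le3\hat\mu'-2\le\mu+0.012(2+\mu)\le1.06\,\mu.$$
As $1.06<17/16$, computing such a number is NP-hard by (A3). ∎
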